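# ESTIMATING THE ERROR DISTRIBUTION OF A SCRAMBLED NET FROM A SMALL PILOT SAMPLE

Claude

*Autonomous unpublished manuscript*

This article asks how many evaluations of an integrand are needed to learn the distribution of the error that an $n$-point scrambled net will make. We treat nested uniform scrambling of digital nets that are also Latin hypercubes, with the prime base, dimension and quality parameter fixed. Let $\sigma_n$ be the root mean squared error. Suppose that, for a given $1\le K\le n$, the integrand lies within uniform distance $(Kn)^{1/2}\sigma_n$ of the functions which the net integrates exactly. It is shown that $O(K(\delta^{-1}\log n)^c)$ evaluations suffice on average to estimate the error distribution within Wasserstein distance $\delta\sigma_n$, where $c$ depends on the dimension. Order $K$ evaluations are necessary in the worst case when $\delta\le1/10$. No limit law is assumed. In particular, a power of $\log n$ evaluations is enough for smooth integrands, and for some rough ones whose errors are not asymptotically normal. If the scramble is replaced by a digital shift, order $n$ evaluations may be required.

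*AMS subject classifications.* Primary 65C05; secondary 62D05, 62G09, 62G20.

*Key words and phrases.* Error distribution, Latin hypercube sampling, Lindeberg method, pilot sample, quadratic functional, scrambled net.

## 1 Introduction

Latin hypercube sampling, due to McKay, Beckman and Conover (1979), estimates $\mu=\int_{[0,1)^d}f(x)dx$ by averaging $f$ over $n$ points that are stratified in every coordinate. Its accuracy can be forecast from a small experiment. For bounded $f$, the results of Stein (1987) and Owen (1992) show that $n^{1/2}$ times the error is asymptotically normal with variance
$$\int f^2+(d-1)\mu^2-\sum_{k=1}^d\int g_k^2,$$
where $g_k$ is the regression function of $f$ on the $k$th input. This number does not depend on $n$. Loh (1994) estimated its ingredients $\int g_k^2$ by nearest neighbour methods, at the root-$n$ rate when $g_k$ is Hölder of order greater than $1/4$.

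We ask whether such a forecast is possible for the more finely stratified Latin hypercubes obtained by scrambling digital nets. Let $b$ be a prime, $m\ge1$, $0\le t\le m$ and $n=b^m$. An interval of level $l$ is a set $[kb^{-l},(k+1)b^{-l})\subseteq[0,1)$ with $k$ an integer, and a box is a product of $d$ such intervals. A *node* is a pair $v=(j,I)$, where $1\le j\le d$ and $I$ has level at most $m$. The node $(j,I')$ is *below* $(j,I)$ if $I'\subsetneq I$. Suppose that

(i) for $i\in\mathbb F_b^m$ the digits $(a_{j,0}(i),\dots,a_{j,m-1}(i))'=\mathbf C_ji$ are given by nonsingular $m\times m$ matrices $\mathbf C_1,\dots,\mathbf C_d$ over $\mathbb F_b$,

(ii) every box of volume $b^{t-m}$ contains exactly $b^t$ of the $n$ points with coordinates $\sum_la_{j,l}(i)b^{-l-1}$, and

(iii) the nodes carry independent variables $\xi_v$, each a uniform random permutation of $\{0,\dots,b-1\}$ if $v$ has level less than $m$, and uniform on $[0,1)$ if $v$ has level $m$.

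The nets of Sobol' and Faure satisfy (i) and (ii). We call $\xi=(\xi_v)$ a scramble. It defines points $X(i)$ as follows. If $X_j(i)$ lies in an interval $I$ of level $l<m$, it is placed in the subinterval of level $l+1$ numbered $\xi_{(j,I)}(a_{j,l}(i))$. If $I$ has level $m$, it is placed at relative position $\xi_{(j,I)}$ in $I$. This is the nested uniform scramble of Owen (1995), with the permutations indexed by the scrambled digits, which does not alter the distribution. Each $X(i)$ is uniform, and the scrambled points retain property (ii). For $f\in L^2$ write
$$\hat\mu_n(f)=n^{-1}\sum_if\circ X(i),\qquad W_n(f)=\hat\mu_n(f)-\int f,\qquad \sigma_n^2(f)=EW_n^2(f).$$

The reasoning used for ordinary Latin hypercubes now breaks down. The net integrates the coarse Haar components of $f$ exactly, so the components responsible for the error change with $n$. Nor need the error be nearly normal. For $t=0$ and smooth $f$, the variance formula of Owen (1997b) and the central limit theorem of Loh (2003) describe the error through an integrated squared derivative. For general $f$ the usual course is to run the whole net several times; see Owen (2025) for a survey, and Jain, Hickernell, Owen and Sorokin (2025) and Pan (2025) for recent methods based on replication. The general methods known to us evaluate $f$ at least $n$ times.

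We show that the cost is governed by a different quantity. Define
$$\omega_n(f)=\inf\{\|f-\phi\|_\infty:\sigma_n(\phi)=0\},\qquad \mathcal F_{n,K}=\{f\in L^2:\omega_n^2(f)\le Kn\sigma_n^2(f)\}.$$
Thus $K$ bounds a peak-to-average ratio for the part of $f$ that the net fails to integrate. Distributions, or random variables standing for them, are compared in the Wasserstein distance
$$\rho(Z,Z')=\sup\{|Eh(Z)-Eh(Z')|:h\text{ is 1-Lipschitz}\}.$$

In Section 2 we construct a random variable whose distribution is within $\delta\sigma_n$ of that of $W_n$, uniformly over $\mathcal F_{n,K}$. For fixed $b,t,d$ its expected cost is of order $K$ times a power of $m/\delta$. This follows from a bound that holds for every $f\in L^2$. Section 3 shows that the factor $K$ is necessary when $K\le n$, that the dependence on $m$ cannot in general be removed, and that the analogous result for digital shifts is false. The proofs for Section 2 are collected in the Appendix.

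REMARK. Several ingredients have earlier sources. The Haar analysis in Lemma 1 is that of Owen (1997a); Pan and Owen (2021) give a sharper description of its coefficients in base 2. Resampling individual inputs to measure their variance goes back to Efron and Stein (1981), and random multipliers for degenerate $U$-statistics to Dehling and Mikosch (1994). Lindeberg's method was applied to multilinear forms by Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). Sampling by squared length and repeated halving are used in matrix approximation by Frieze, Kannan and Vempala (2004) and Cohen et al. (2015).

## 2 A class of thinned local difference estimators

From here on $C$ denotes a constant depending only on $b,t,d$, which may change from line to line, and $L=(m+2)^d$.

For $0\le l\le m$, let $A_{j,l}$ be the operator which averages a function in $x_j$ over intervals of level $l$. Put $A_{j,-1}=0$ and let $A_{j,m+1}$ be the identity. A *shape* is one of the $L$ vectors $\kappa\in\{-1,0,\dots,m\}^d$, and we write $u(\kappa)=\{j:\kappa_j\ge0\}$. The functions
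$$f_\kappa=\prod_{j=1}^d(A_{j,\kappa_j+1}-A_{j,\kappa_j})f$$
are orthogonal and sum to $f$. A $\kappa$-box is a box whose $j$th side has level $\max(\kappa_j,0)$. Call $\kappa$ *fine* if $\sum_j(\kappa_j+1)>m-t$. By (ii), components whose shapes are not fine are integrated exactly.

The $\kappa$-boxes divide the indices $i$ into classes, according to the location of $X(i)$. These classes do not depend on $\xi$. A *cell* $B$ is a fine shape together with one of its classes, and $\mathcal B$ is the set of all cells. Then $|\mathcal B|\le Ln$, and by (ii) each cell has at most $b^{t+d}$ indices. We have
$$W_n(f)=\sum_{B\in\mathcal B}Y_B(f),\qquad Y_B(f)=n^{-1}\sum_{i\in B}f_\kappa\circ X(i),\tag{1}$$
where $\kappa$ is the shape of $B$. If $\xi$ places $B$ in the $\kappa$-box $\prod_jI_j$, the *nodes of $B$* are $(j,I_j)$, $j\in u(\kappa)$. Given $\xi$, a cell is determined by its set of nodes.

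The terms $Y_B$ involve unknown integrals, but they can be estimated from a few neighbouring points. Let $\xi'$ be an independent scramble. For $\ell\in\{0,\dots,m+1\}^d$, let $X^\ell(i)$ be the points obtained by using $\xi$ at levels less than $\ell_j$ in coordinate $j$, and $\xi'$ at all other nodes. Define
$$D_B(f)=n^{-1}\sum_{i\in B}\sum_{u\subseteq u(\kappa)}(-1)^{|u|}f\circ X^{\kappa+\mathbf 1-\mathbf 1_u}(i),\tag{2}$$
where $\mathbf 1_u$ is the indicator vector of $u$ and $\mathbf 1=(1,\dots,1)$. This takes at most $2^db^{t+d}$ evaluations, and $E(D_B|\xi)=Y_B$ by Lemma 2 below.

For integers $1\le N\le n$ and $q\ge1$ we propose the following procedure.

*Step 1.* Draw $N$ independent triples $(\xi,\xi',B)$, each consisting of two independent scrambles and an independent uniformly chosen cell. Compute $D_B^2(f)$ for each. Call a node $v$ *heavy* if the triples whose cell has a node at or below $v$ contribute more than $1/q$ times the sum of these $N$ squares.

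*Step 2.* Draw a new scramble $\xi$, which from now on determines the nodes of each cell. For each $B$ let $\bar D_B$ be the average of $q$ copies of $D_B$. All copies use this $\xi$, and each copy for each cell uses a fresh $\xi'$. The value $\bar D_B(f)$ is computed only when first needed, and is then stored.

*Step 3.* Give each node the weight $w_v=1$, and let $w_B$ denote the product of the current weights of the nodes of $B$. For $j=1,\dots,d$ in turn, perform the following round $\lceil\log_2(2n)\rceil$ times.

- Draw $N$ cells independently with probabilities proportional to $w_B^2$, or none if all $w_B$ vanish.
- Call a node $v$ of coordinate $j$ *protected* if it is heavy, or if the draws having $v$ as a node contribute more than $q^{-9d-1}$ times the sum of $\bar D_B^2(f)$ over all draws.
- Multiply the weight of each unprotected node of coordinate $j$, independently, by $0$ or $\sqrt2$ with equal probabilities.

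*Step 4.* Put $s_v=1$ at heavy nodes, and let the other $s_v$ be independent uniform signs. With $s_B$ the product of $s_v$ over the nodes of $B$, return
$$W^*_{N,q}=\sum_{B:\,w_B\ne0}w_Bs_B\bar D_B(f).\tag{3}$$

Roughly speaking, the signs supply the randomness of the many nodes that have little influence, while the heavy nodes keep their actual effect. Once the signs are present, half of the unimportant nodes can be discarded with little change in distribution. Repeating this leaves very few terms in (3).

The accuracy of the procedure is expressed through
$$\epsilon_{n,N}(f)=\inf_g\{(nN)^{-1/2}\|g\|_\infty+\sigma_n(f-g)\},$$
where $g$ ranges over bounded measurable functions. Note that $\epsilon_{n,N}(f)\le(nN)^{-1/2}\omega_n(f)$. Our main result is as follows.

**Theorem 1** *Assume (i)–(iii), and let $1\le N\le n$, $q\ge1$ and $f\in L^2$. The expected number of evaluations of $f$ used to compute (3) is at most $C(mqN+m^dq^{11d^2})$, and*
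$$\rho(W^*_{N,q},W_n(f))\le Cm^{4d}\{q^{-1/6}\sigma_n(f)+q^{5d}\epsilon_{n,N}(f)\}.$$

**Corollary 1** *Assume (i)–(iii), and let $K\ge1$ and $0<\delta\le1$. There is a procedure, not depending on $f$, which uses on average at most $CK(m/\delta)^c$ evaluations, where $c$ depends only on $d$. It returns a random variable $W^*$ and a distribution $\hat F$ such that, for every $f\in L^2$, both $\rho(W^*,W_n(f))$ and $E\rho(\hat F,W_n(f))$ are at most*
$$\delta\max\{\sigma_n(f),(Kn)^{-1/2}\omega_n(f)\}.$$
*For $f\in\mathcal F_{n,K}$ this bound equals $\delta\sigma_n(f)$.*

Let $F$ be the distribution function of the error. If $\rho(\hat F,F)\le\eta^2\sigma_n$, then
$$F(x-\eta\sigma_n)-\eta\le\hat F(x)\le F(x+\eta\sigma_n)+\eta,\qquad\forall x.$$
The chance of meeting a given tolerance can therefore be assessed before the net is run.

EXAMPLE 1. Let $f$ be nonconstant, with all mixed derivatives of order at most one in each variable continuous on $[0,1]^d$. Then $\|f_\kappa\|_\infty=O(b^{-\sum_j(\kappa_j+1)})$. Summing over fine shapes gives $\omega_n(f)=O(m^{d-1}/n)$. By Lemma 1,
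$$n^3\sigma_n^2(f)\ge n^2\|f-A_{j,m}f\|_2^2\to\|\partial_jf\|_2^2/12,$$
and the limit is positive for some $j$. Hence $f\in\mathcal F_{n,K}$ with $K=m^{2d}$ for all large $m$, and the cost is a power of $\log n$.

EXAMPLE 2. Let $f$ be measurable with $|f|\le1$. If $\sigma_n^2(f)\ge n^{-\beta}$ with $1\le\beta<2$, we may take $K=n^{\beta-1}$. Without any such lower bound, the choice $K=1$ gives accuracy $C\delta n^{-1/2}$ at cost $C(m/\delta)^c$, since $\sigma_n(f)\le Cn^{-1/2}$.

EXAMPLE 3. Let $b=d=2$, $t=0$, $\psi_l(y)=(-1)^{\lfloor2^{l+1}y\rfloor}$ and
$$f(x)=\sum_{l\ge1}\psi_l(x_1)\psi_l(x_2)/l!.$$
Take $m=2k$. The terms with $l<k$ are integrated exactly, and those with $l>k$ have total supremum norm $o(1/k!)$. The map from $i$ to the first $k$ digits of its two coordinates is a linear bijection. So $a_{1,k}(i)+a_{2,k}(i)$ is, modulo 2, a function of the first block of digits plus a function of the second. The error of the $k$th term is therefore $1/k!$ times a product of two independent averages of $n^{1/2}$ random signs. Along even $m$, it follows that $W_n/\sigma_n$ converges in distribution to a product of two independent standard normal variables, while $f\in\mathcal F_{n,2}$ eventually. The cost is again a power of $\log n$.

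The variance alone can be estimated more simply, by a product of two local differences. Draw $\xi$ and a uniform cell $B$, and compute $D_B$ and $D_B'$ from (2) with independent choices of $\xi'$. Let $\hat\sigma^2_{n,N}$ be the average of $N$ independent copies of $|\mathcal B|D_B(f)D'_B(f)$.

**Theorem 2** *Assume (i)–(iii), and let $N\ge1$ and $f\in L^2$. Then $\hat\sigma^2_{n,N}$ uses at most $CN$ evaluations, is unbiased for $\sigma_n^2(f)$, and satisfies*
$$E|\hat\sigma^2_{n,N}-\sigma_n^2(f)|\le Cm^d\sigma_n(f)\epsilon_{n,N}(f).$$

REMARK. Only evaluations of $f$ are counted here; the procedure as described handles all the nodes of the net. The exponents in Theorem 1 have not been optimized and are far too large for practical use. The theorem identifies the order of the cost, up to logarithmic factors, in fixed dimension.

## 3 On the number of evaluations required

In this section a procedure is any randomized algorithm which evaluates $f$ at adaptively chosen points and then returns a number $W^*$.

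**Proposition 1** *Suppose that $\rho(W^*,W_n)\le\sigma_n/10$. If $\sigma_n=0$, then $W^*=0$ almost surely. If $\sigma_n>0$ and $EW_n^4\le9\sigma_n^4$, then $P(W^*\ne0)\ge1/20$.*

PROOF. The first statement is immediate. For the second, Hölder's inequality gives $E|W_n|\ge\sigma_n/3$. The function $h(x)=\min(|x|,3\sigma_n)$ is at least $|x|-x^2/(12\sigma_n)$, so $Eh(W_n)\ge\sigma_n/4$. Hence $3\sigma_nP(W^*\ne0)\ge Eh(W^*)\ge3\sigma_n/20$. □

**Theorem 3** *Assume (i)–(iii) and let $1\le K\le n$. Suppose that for every $f\in\mathcal F_{n,K}$ a procedure makes on average at most $N$ evaluations and satisfies $\rho(W^*,W_n(f))\le\sigma_n(f)/10$. Then $N\ge K/(20b)$. If $b=d=2$ and $t=0$, then also $N\ge(m-1)/40$.*

PROOF. Let $\psi(x)$ be $1$ if the fractional part of $nx_1$ is less than $1/2$, and $-1$ otherwise. Choose $l$ with $b^l\le K<b^{l+1}$. For an interval $I$ of level $l$, put $f_I(x)=\psi(x)1\{x_1\in I\}$. Then $nW_n(f_I)$ is a sum of $nb^{-l}$ independent signs, so $f_I\in\mathcal F_{n,K}$ and Proposition 1 applies.

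On the zero function the procedure returns $0$. Its run on $f_I$ is the same as its run on the zero function until it chooses a point with $x_1\in I$. The latter run must therefore visit each of the $b^l$ intervals with probability at least $1/20$. This proves the first statement.

For the second, let $1\le k\le m-1$. Let $\phi_k$ equal a random sign on each box with side levels $(k,m-k)$, all signs being independent. With $\psi_l$ as in Example 3, put
$$\chi_k(x)=\psi_k(x_1)\psi_{m-k}(x_2),\qquad f^0=\sum_k\phi_k,\qquad f^k=f^0-\phi_k+\phi_k\chi_k.$$
For every choice of signs, $\sigma_n(f^0)=0$, $n\sigma_n^2(f^k)=1$ and $\omega_n(f^k)\le1$. All these functions thus lie in $\mathcal F_{n,1}$. Given the scramble at levels less than $k$ and $m-k$ respectively, $W_n(f^k)$ is a bilinear form in independent signs with $n$ coefficients $\pm1/n$. Two applications of Khintchine's inequality give $EW_n^4\le9\sigma_n^4$.

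Let $E_k$ be the event that the procedure chooses two points which lie in one box of side levels $(k,m-k)$ and at which $\chi_k$ differs. Until this happens, the answers from $f^k$ and from $f^0$ have the same joint distribution, since each newly visited box supplies a fresh uniform sign. By Proposition 1, $P(E_k)\ge1/20$ in the run on $f^0$.

On $E_k$, two chosen points have first coordinates that first differ at digit $k+1$, or second coordinates that first differ at digit $m-k+1$. Among any $r$ numbers, at most $r$ digit positions arise in this way. Hence $\sum_kP(E_k)\le2N$. □

We next replace the scramble by a *digital shift*. Here the digits of one uniform random vector are added, modulo $b$, to those of every unscrambled point. Write $\tilde W_n(f)$ for the resulting error. The following should be compared with Example 2.

**Theorem 4** *Assume (i) and let $n\ge128$. If a procedure makes on average at most $n/4$ evaluations whenever $|f|\le1$, then for some such $f$,*
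$$\rho(W^*,\tilde W_n(f))\ge n^{-1/2}/48.$$

PROOF. The shifted first coordinates are $(k+U)/n$, $0\le k<n$, with a common uniform $U$. Take $f(x)=z_{\lfloor nx_1\rfloor}\psi(x)$, where the $z_k$ are signs with sum $S$. Then $|\tilde W_n(f)|=|S|/n$, and so
$$\rho(W^*,\tilde W_n(f))\ge E\big||W^*|-|S|/n\big|.$$
Now let the $z_k$ be independent and uniform. With probability at least $1/2$, the procedure leaves at least $n/2$ of them unread. Conditionally on such a run, $S$ has fixed parity and takes each value with probability at most $(2/n)^{1/2}$. The conditional probability that $\big||S|-n|W^*|\big|\le n^{1/2}/12$ is then at most
$$2(n^{1/2}/12+1)(2/n)^{1/2}\le1/2.$$
Averaging over the signs gives the result. □

## 4 Appendix

We use two standard facts. The first is the inequality of Bonami (1970): a polynomial $P$ of degree at most $d$ in independent uniform signs satisfies $EP^4\le9^d(EP^2)^2$. The second follows from Taylor's theorem. Let $U$ be integrable and $\mathcal G$-measurable, and let $\Delta,\Delta'\in L^2$ have the same first two conditional moments given $\mathcal G$. If $h$ has three bounded derivatives, then
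$$|Eh(U+\Delta)-Eh(U+\Delta')|\le\min\{2\|h''\|_\infty E\Delta^2,\ \|h'''\|_\infty E(|\Delta|^3+|\Delta'|^3)\}.\tag{4}$$

We regard all the auxiliary scrambles of Step 2 as drawn in advance. Every evaluation is then made at one of finitely many uniformly distributed points, so null sets may be ignored.

PROOF OF THEOREM 1. Put $J=q^{9d+1}$. A *layer* is the set of nodes with a given coordinate and level. Each layer has fewer than $q$ heavy nodes, and every node above a heavy node is heavy.

First we count evaluations. Coordinate $j$ starts with at most $2n$ nodes of nonzero weight. In each of its rounds at most $P=J+(m+1)q$ nodes are protected, so $a$ such nodes are reduced to at most $(a+P)/2$ in conditional expectation. After its last round the expected number is at most $P+1$, conditionally on the rounds for earlier coordinates. Since a cell is determined by its nodes, (3) has on average at most $(P+2)^d$ terms. The expected cost is therefore at most
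$$C\{N+qmN+q(P+2)^d\}\le C(mqN+m^dq^{11d^2}).$$

Next fix a bounded $g$ and write
$$r=f-g,\quad\omega=\|g\|_\infty,\quad\tau=\sigma_n(r),\quad\sigma=\sigma_n(f),\quad\epsilon=(nN)^{-1/2}\omega+\tau.$$
The heavy nodes and the weights are always those computed from $f$. For $\phi\in\{f,g,r\}$ define
$$Z_0(\phi)=\sum_BY_B(\phi),\qquad Z_1(\phi)=\sum_Bs_BY_B(\phi),$$
$$Z_2(\phi)=\sum_Bs_B\bar D_B(\phi),\qquad Z_3(\phi)=\sum_Bw_Bs_B\bar D_B(\phi),$$
using the scramble of Step 2 and the final weights. Then $Z_0(f)=W_n(f)$ and $Z_3(f)=W^*_{N,q}$. We compare consecutive terms, using Lemmas 1 to 4 below.

*From $Z_0$ to $Z_1$.* Fix any assignment $s$ of signs to the nodes. On each $\kappa$-box $\prod_jI_j$, multiply $\phi_\kappa$ by $\prod_{j\in u(\kappa)}s_{(j,I_j)}$, and sum over $\kappa$ to obtain a function $\phi^s$. Multiplication by a function constant on $\kappa$-boxes commutes with the projection defining $\phi_\kappa$. Hence $|(\phi^s)_\kappa|=|\phi_\kappa|$ and $\sum_Bs_BY_B(\phi)=W_n(\phi^s)$. In particular, Lemma 1 gives $EZ_1^2(r)=EZ_0^2(r)=\tau^2$.

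Condition on Step 1, which is independent of $\xi$. The signs of Step 4 can be generated as follows. Start with all signs equal to $1$. For each node $v$ that is not heavy, multiply all signs at or below $v$ by a new uniform sign $\zeta_v$. Heavy nodes are never affected, and the other nodes end with independent uniform signs. We make these changes layer by layer, one node at a time.

Consider the change at $v=(j,I)$, of level $l$, conditionally on the current signs $s$. Let
$$\phi^v=1\{x_j\in I\}(g^s-A_{j,l}g^s),\qquad \Delta=W_n(\phi^v),\qquad U=W_n(g^s-\phi^v).$$
Thus $\Delta$ is the sum of $s_BY_B(g)$ over the cells having a node at or below $v$. The change replaces $U+\Delta$ by $U+\zeta_v\Delta$.

Let $\mathcal G$ be generated by the variables $\xi_{v'}$ with $v'$ neither at nor below $v$. Since $g^s-\phi^v$ does not vary with $x_j$ inside $I$, the variable $U$ is $\mathcal G$-measurable. Given $\mathcal G$, each $X_j(i)$ lying in $I$ is uniform there, so $E(\Delta|\mathcal G)=0$. Hence (4) applies with $\Delta'=\zeta_v\Delta$.

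For a triple drawn as in Step 1, put $G=|\mathcal B|^{1/2}D_B(g)$ and $H=|\mathcal B|^{1/2}D_B(r)$. Let $T$ be the node of the present layer which is at or above a node of $B$, or a dummy label if there is none. By Lemmas 1 and 2 and conditional Jensen,
$$E\Delta^2=\sum_BE[Y_B^2(g);\ B\text{ has a node at or below }v]\le E(G^2;T=v)=:a_v.$$
The components of $\phi^v$ are bounded by $2^d\omega$, so Lemma 3 gives
$$E|\Delta|^3\le CL^2a_v(a_v^{1/2}+\omega/n).$$
Neither bound depends on Step 1 or on the current signs.

By Lemma 2 we have $|G|\le\gamma=CL^{1/2}n^{-1/2}\omega$, $\|G+H\|_2\le CL^{1/2}\sigma$ and $\|H\|_2\le CL^{1/2}\tau$. Also $\omega/n\le\gamma N^{-1/2}$, because $N\le n$. Sum (4) over the nodes of the layer that are not heavy, and take expectations. This verifies the hypothesis of Lemma 4 with $Q=q$ and $\Lambda=CL^2$. There are at most $CL$ layers, and passing from $g$ to $f$ costs at most $2\tau$. Therefore
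$$\rho(Z_0(f),Z_1(f))\le CL^4(q^{-1/6}\sigma+q^{1/3}\epsilon).\tag{5}$$

*From $Z_1$ to $Z_2$.* Given $\xi$ and the signs, the differences $\bar D_B-Y_B$ are independent and centred. Lemma 2 yields
$$\rho(Z_1(f),Z_2(f))\le\|Z_2(f)-Z_1(f)\|_2\le CL^{1/2}q^{-1/2}\sigma.\tag{6}$$

*From $Z_2$ to $Z_3$.* Condition on Steps 1 and 2. At most $M=Lq^d$ cells have any given set of nonheavy nodes. So for any constants $y_B$, the Cauchy–Schwarz and Bonami inequalities give
$$E\Big(\sum_By_Bs_B\Big)^2\le M\sum_By_B^2,\qquad E\Big|\sum_By_Bs_B\Big|^3\le C\Big(M\sum_By_B^2\Big)^{3/2}.\tag{7}$$

Consider a round for coordinate $j$, and condition also on all earlier rounds. With the weights at the start of this round, put
$$\Theta=\sum_Bw_B^2,\qquad S(\phi)=\sum_Bw_B^2\bar D_B^2(\phi).$$
If $\Theta=0$, the round does not change the sum $\sum_Bw_Bs_B\bar D_B(g)$. Otherwise, for a cell drawn in this round, put $G=\Theta^{1/2}\bar D_B(g)$ and $H=\Theta^{1/2}\bar D_B(r)$. Let $T$ be its node in coordinate $j$, or a dummy label. Then
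$$|G|\le C\Theta^{1/2}\omega/n,\qquad\|G+H\|_2^2=S(f),\qquad\|H\|_2^2=S(r),$$
and $a_v=E(G^2;T=v)$ is the sum of $w_B^2\bar D_B^2(g)$ over the cells having $v$ as a node.

Given the draws, apply the multipliers of the unprotected nodes one at a time. At $v$, the sum has the form $U+s_vV$, where $s_v$ is a uniform sign independent of $(U,V)$. It is replaced by $U+\beta s_vV$, where $\beta$ is independent of these variables, $E\beta^2=1$ and $E\beta^3=\sqrt2$. A cell has at most one node in coordinate $j$, so $V$ is unaffected by the other multipliers of this round. By (7), $EV^2\le Ma_v$ and $E|V|^3\le C(Ma_v)^{3/2}$.

Thus (4) verifies the hypothesis of Lemma 4 with $Q=J$ and $\Lambda=CM^{3/2}$. The distance between the conditional distributions of the sum before and after the round is at most
$$CM^{3/2}\{J^{-1/6}S(f)^{1/2}+J^{1/3}\Theta^{1/2}\omega n^{-1}N^{-1/2}+S(r)^{1/2}\}.\tag{8}$$

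The distance between the unconditional distributions is at most the expectation of (8). Given Steps 1 and 2, each $w_B^2$ is a martingale over the rounds, starting from $1$. Hence $E\Theta=|\mathcal B|\le Ln$, and $ES(\phi)\le CL\sigma_n^2(\phi)$ by Lemma 2. Together with (7), this also shows that $EZ_2^2(r)$ and $EZ_3^2(r)$ are at most $CML\tau^2$. Summing over at most $CL$ rounds, we obtain
$$\rho(Z_2(f),Z_3(f))\le C(LM)^{3/2}(J^{-1/6}\sigma+J^{1/3}\epsilon)\le CL^3(q^{-1/6}\sigma+q^{5d}\epsilon).\tag{9}$$
The theorem follows on adding (5), (6) and (9) and taking the infimum over $g$. □

**Lemma 1** *For $\phi\in L^2$, the variables $Y_B(\phi)$ are centred and uncorrelated. For each fine shape $\kappa$,*
$$\sum_{B\text{ of shape }\kappa}EY_B^2(\phi)=n^{-1}\Gamma_\kappa\|\phi_\kappa\|_2^2,$$
*where $\Gamma_\kappa$ does not depend on $\phi$ and is either $0$ or in $[(b-1)^{-d},b^{t+d}]$. It equals $1$ if the cells of shape $\kappa$ are singletons, as they are when some $\kappa_j=m$. In particular $\sigma_n^2(\phi)\le Cn^{-1}\|\phi\|_2^2$.*

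PROOF. Let $\mathcal G_\kappa$ be generated by the variables of level less than $\kappa_j$ in each coordinate $j$. It determines the nodes of all cells of shape $\kappa$. Given $\mathcal G_\kappa$, the term $Y_B$ is a function of the variables at the nodes of $B$. It has mean zero in each of them separately, because $A_{j,\kappa_j}\phi_\kappa=0$. So distinct cells of one shape give uncorrelated terms. For two different shapes with $\kappa_j>\kappa_j'$, the same conclusion follows on integrating out the variables of level $\kappa_j$ in coordinate $j$.

Let $i,i'$ belong to one cell of shape $\kappa$. Let $k(i,i')$ be the number of $j$ with $0\le\kappa_j<m$ and $a_{j,\kappa_j}(i)\ne a_{j,\kappa_j}(i')$. In each such coordinate the two points enter a uniformly chosen pair of distinct subintervals, and $\phi_\kappa$ sums to zero over all $b$ subintervals. Hence
$$E[\phi_\kappa\circ X(i)\ \phi_\kappa\circ X(i')]=(1-b)^{-k(i,i')}\|\phi_\kappa\|_2^2.$$
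By linearity in (i), the sum of $(1-b)^{-k(i,i')}$ over the $i'$ in the cell of $i$ does not depend on $i$. This sum is $\Gamma_\kappa$. It is nonnegative, it is an integer multiple of $(b-1)^{-d}$, and it is at most the size of a cell. □

**Lemma 2** *For $\phi\in L^2$ we have $E(D_B(\phi)|\xi)=Y_B(\phi)$, $|D_B(\phi)|\le C\|\phi\|_\infty/n$ and*
$$\sum_{B\in\mathcal B}ED_B^2(\phi)\le4^dL\sigma_n^2(\phi).$$
*The same statements hold for $\bar D_B$.*

PROOF. The first statement follows from $E[\phi\circ X^\ell(i)|\xi]=(\prod_jA_{j,\ell_j}\phi)\circ X(i)$, and the second from (2).

For the third, fix a fine shape $\kappa$ and condition on $\mathcal G_\kappa$. Let $v$ have coordinate $j\in u(\kappa)$ and level $\kappa_j$. Exchanging $\xi_v$ and $\xi'_v$ preserves the joint distribution. For a cell $B$ of shape $\kappa$, it reverses the sign of $D_B$ if $v$ is a node of $B$, and otherwise leaves $D_B$ unchanged. So the $D_B$ of this shape are orthogonal.

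Their sum is an alternating sum of $2^{|u(\kappa)|}$ variables, each distributed as $\hat\mu_n(\phi)$. The means cancel since $u(\kappa)$ is nonempty, so the sum has $L^2$ norm at most $2^d\sigma_n(\phi)$. Now add over shapes. The statements for $\bar D_B$ follow by averaging. □

**Lemma 3** *If $\|\phi_\kappa\|_\infty\le\omega$ for every $\kappa$, then*
$$E|W_n(\phi)|^3\le CL^2\sigma_n^2(\phi)\{\sigma_n(\phi)+\omega/n\}.$$

PROOF. Write $\sigma=\sigma_n(\phi)$. Fine shapes with $\Gamma_\kappa=0$ contribute nothing to (1). Fix any other fine shape, so that $\|\phi_\kappa\|_2^2\le Cn\sigma^2$ by Lemma 1, and let the sums below run over its cells.

Condition on $\mathcal G_\kappa$. Given the other coordinates, grouping the $Y_B$ by their node in a coordinate $j\in u(\kappa)$ produces independent centred terms. By the symmetrization inequality, the fourth moment of their sum is at most $16$ times that obtained after attaching independent signs to the groups. Apply this for each $j\in u(\kappa)$ in turn, and then apply Bonami's inequality to the signs. Since cells have bounded size,
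$$E\Big(\sum_BY_B\Big)^4\le CE\Big(\sum_BY_B^2\Big)^2\le Cn^{-2}E\hat\mu_n^2(\phi_\kappa^2).$$
Lemma 1, applied to $\phi_\kappa^2$, bounds the right side by
$$Cn^{-2}(\|\phi_\kappa\|_2^4+n^{-1}\omega^2\|\phi_\kappa\|_2^2)\le C\sigma^2(\sigma+\omega/n)^2.$$
Minkowski's inequality over shapes gives $\|W_n\|_4^2\le CL^2\sigma(\sigma+\omega/n)$. Finally, $E|W_n|^3\le\sigma\|W_n\|_4^2$. □

**Lemma 4** *Let $(T_k,G_k,H_k)$, $1\le k\le N$, be independent copies of $(T,G,H)$, where $T$ takes finitely many values, $|G|\le\gamma$ and $H\in L^2$. For $Q\ge1$ put $a_v=E(G^2;T=v)$ and*
$$p_v=P\Big\{\sum_{k:\,T_k=v}(G_k+H_k)^2\le Q^{-1}\sum_{k=1}^N(G_k+H_k)^2\Big\}.$$
*Let $Z,Z'$ be integrable and $\Lambda\ge1$. Suppose that for every $h$ with three bounded derivatives,*
$$|Eh(Z)-Eh(Z')|\le\Lambda\sum_vp_va_v\min\{\|h''\|_\infty,\ \|h'''\|_\infty(a_v^{1/2}+\gamma N^{-1/2})\}.\tag{10}$$
*Then*
$$\rho(Z,Z')\le8\Lambda\{Q^{-1/6}\|G+H\|_2+Q^{1/3}\gamma N^{-1/2}+\|H\|_2\}.$$

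PROOF. Put $r_v=E(H^2;T=v)$ and $x=\gamma N^{-1/2}+Q^{-1/2}\|G+H\|_2$. Let $\hat a_v$, $\hat r_v$ and $\hat e$ be the sample versions of $a_v$, $r_v$ and $E(G+H)^2$.

On the event defining $p_v$ we have $\hat a_v\le2\hat e/Q+2\hat r_v$. So either $\hat a_v\le a_v/2$ or $2\hat e/Q+2\hat r_v\ge a_v/2$. As $\mathrm{Var}(\hat a_v)\le\gamma^2a_v/N$, the inequalities of Chebyshev and Markov give $p_va_v\le4x^2+4r_v$. Hence
$$p_va_v\le\min(a_v,4x^2)+4r_v.$$
Also $\min(a_v,4x^2)(a_v^{1/2}+x)\le3xa_v$. The right side of (10) is therefore at most
$$\Lambda\{3x\|G\|_2^2\|h'''\|_\infty+4\|H\|_2^2\|h''\|_\infty\}.$$

Convolving a 1-Lipschitz function with the $N(0,\eta^2)$ density changes it by at most $\eta$. The result has second and third derivatives bounded by $\eta^{-1}$ and $\eta^{-2}$. Thus for every $\eta>0$,
$$\rho(Z,Z')\le2\eta+\Lambda\{3x\|G\|_2^2\eta^{-2}+4\|H\|_2^2\eta^{-1}\}.$$
Let $\eta$ decrease to $Q^{-1/6}\|G\|_2+\|H\|_2$, and use $\|G\|_2\le\|G+H\|_2+\|H\|_2$. □

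PROOF OF COROLLARY 1. Let $\bar\sigma$ be the maximum in the statement, so that $\epsilon_{n,N}(f)\le(K/N)^{1/2}\bar\sigma$. With $C$ the constant of Theorem 1, take
$$q=\lceil(4Cm^{4d}/\delta)^6\rceil,\qquad N=\lceil Kq^{10d+1}\rceil.$$
If $N\le n$, let $W^*=W^*_{N,q}$. If $N>n$, let $W^*$ be $\hat\mu_n$ minus the average of $\lceil4\delta^{-2}\rceil$ independent copies of $\hat\mu_n$. In both cases $\rho(W^*,W_n)\le\delta\bar\sigma/2$, and the cost has the stated form.

Let $\hat F$ be the empirical distribution of $k=\lceil(12/\delta)^4\rceil$ independent copies of $W^*$. Couple these optimally with independent copies of $W_n$, whose empirical distribution we call $F_k$. Then $E\rho(\hat F,F_k)\le\delta\bar\sigma/2$. Since $F(x)\{1-F(x)\}\le\sigma_n^2/x^2$,
$$E\rho(F_k,F)=\int E|F_k(x)-F(x)|dx\le\int\min(k^{-1/2},2\sigma_n^2x^{-2})dx\le6k^{-1/4}\sigma_n.$$
The last quantity is at most $\delta\bar\sigma/2$, which completes the proof. □

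PROOF OF THEOREM 2. By Lemmas 1 and 2, $E\hat\sigma^2_{n,N}=\sum_BEY_B^2(f)=\sigma_n^2(f)$. Let $g,r,\omega,\tau,\sigma$ be as in the proof of Theorem 1. Since $g=0$ is allowed in the infimum, we may assume that $\tau\le\sigma$, and hence that $\sigma_n(g)\le2\sigma$.

Lemma 2 gives $E\{|\mathcal B|D_B(g)D_B'(g)\}^2\le CL^2\omega^2\sigma^2/n$. So the estimator computed from $g$ has standard deviation at most $CL\sigma\omega(nN)^{-1/2}$. Moreover,
$$D_B(f)D'_B(f)-D_B(g)D'_B(g)=D_B(r)D'_B(f)+D_B(g)D'_B(r).$$
By Lemma 2 and Cauchy–Schwarz, the estimators computed from $f$ and $g$ differ by at most $CL\sigma\tau$ in $L^1$, and so do their means. Taking the infimum over $g$ proves the theorem. □
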